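# Limits of exposure feedback in Poisson and Bernoulli phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study phase retrieval of a unit vector in $\mathbb R^n$ from Poisson counts or Bernoulli count/no count readouts. There are $m$ real Gaussian measurement vectors, each of which may be exposed repeatedly. The doses may depend on earlier outcomes, but not on the vectors themselves. For $m\ge 2n$, we determine the asymptotically exact total dose at which weak recovery becomes possible. It is given by a scalar optimal stopping problem, is the same for both detectors, and is attained by a spectral method. As $m/n\to\infty$, it lies between $3n/16$ and $5n/24$, compared with $n/4$ without feedback. For $M$ Bernoulli readouts and total dose $D\gtrsim n$, with $n\lesssim m\le\min\{M,e^n\}$, we show that the optimal error is of order $\sqrt{n/D}+(n/m)\sqrt{n/M}$. Given enough vectors and dose, feedback therefore improves the one-bit rate $n/M$ to $(n/M)^{3/2}$, and no further.

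**Keywords:** phase retrieval, low-dose imaging, weak recovery, optimal stopping, one-bit measurements

## 1 Introduction

A radiation-sensitive specimen tolerates only a limited dose, and an imaging experiment has to divide this dose among its measurements. With an event-driven detector, the division need not be fixed beforehand. Particles are reported as they arrive, and electron microscopes can already switch off the beam in response [1]. We ask how much phase retrieval can gain from such feedback.

Let $x\in\mathbb S^{n-1}$ be the object and let $a_1,\dots,a_m\sim\mathcal N(0,I_n)$ be independent. Exposing the $i$th vector with dose $\alpha$ produces either a count

$$y\sim \mathit{Poisson}\big(\alpha\langle a_i,x\rangle^2\big) \tag{P}$$

or, if the detector only registers whether a particle has arrived, a bit

$$y\sim \mathit{Bernoulli}\big(1-\exp(-\alpha\langle a_i,x\rangle^2)\big). \tag{B}$$

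Errors are measured by $\operatorname{dist}(z,x)=\min_\pm\|z\pm x\|_2$.

Dirksen, Krahmer, Römer and Salanevich [2] analyzed the spectral method in both models when every vector is exposed once with the same dose. They obtained a trade-off between dose and sampling complexity. In model (B), their bound is best at $\alpha=1$, where it gives an error of order $(n\log(n)/m)^{1/4}$.

Sharper results are known for exposures fixed in advance. Huang, Li and Needell [3] found the minimax rate of the complex Poisson model, which is $\min\{1,\sqrt{n/D}\}$ at total dose $D$. The point at which spectral methods begin to correlate with $x$ was determined in [4, 5]. For one-bit phaseless measurements with a fixed threshold, the optimal error from $M$ bits is $n/M$ up to logarithmic factors [6]. Feedback has been studied for estimating individual intensities [7, 8], but we know of no sharp limits for it in phase retrieval.

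We establish two such limits, for the exposure rules defined in Section 2. These rules see the outcomes but not the measurement vectors. In Section 3, we find the exact trade-off between total dose and sampling complexity for weak recovery when $m\ge2n$. With many measurement vectors, feedback saves between one sixth and one quarter of the dose. In Section 4, we show that it saves a polynomial factor in the number of binary readouts. A small error $\varepsilon\ge e^{-n}$ can be reached with $O(n\varepsilon^{-2/3})$ readouts and dose $O(n\varepsilon^{-2})$, and both orders are optimal.

## 2 Problem formulation

An *exposure rule* proceeds in steps. At step $j$, it either stops or selects an index $i_j$ and a dose $\alpha_j>0$, and then observes a fresh outcome from (P) or (B). Its decisions are functions of the earlier outcomes and an independent random seed. For every sequence of outcomes, it must stop after finitely many steps with $\sum_j\alpha_j\le D$. The number of steps is restricted only in Section 4.

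We write $\mathcal H$ for the history, including the seed, and $A$ for the matrix with rows $a_i^{\mathrm T}$. An *estimator* is a unit vector $\hat x$ computed from $(A,\mathcal H)$. It achieves *weak recovery* if $\liminf_{n\to\infty}\mathbb E\langle\hat x,x\rangle^2>0$. In lower bounds, $x$ is uniform on the sphere. Since (B) arises from (P) by the map $y\mapsto\min\{y,1\}$, lower bounds for (P) also hold for (B).

The dose threshold will be expressed through a problem about one vector. Let $g=\langle a_1,x\rangle\sim\mathcal N(0,1)$. A *single-vector rule* is an exposure rule for (P) with $m=1$ and any finite budget. Denoting by $\tau$ the dose it actually spends, we define

$$\Gamma(\alpha)=\sup\big\{\operatorname{Var}\big(\mathbb E[g^2\mid\mathcal H]\big):\ \mathbb E\tau\le\alpha\big\},\qquad \Lambda=\sup_{\alpha>0}\frac{\Gamma(\alpha)}{\alpha}. \tag{1}$$

This is a sequential estimation problem of the kind treated in [7], and $\Lambda$ is a Gittins index [9].

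Our reconstruction methods use two known results.

**Spectral method** (Mondelli and Montanari [5, Theorem 2 and its real version in Section 3]). *Let $m/n\to\delta\in(0,\infty)$. Let $w_i$ be drawn independently from a fixed conditional law given $\langle a_i,x\rangle$, with finitely many possible values. If $\delta\operatorname{Var}(\mathbb E[g^2\mid w_1])>1$, then there is a function $\mathcal T$ such that the leading unit eigenvector $x_0$ of*

$$Y=\frac1m\sum_{i=1}^m\mathcal T(w_i)\,a_ia_i^{\mathrm T} \tag{2}$$

*satisfies $\lim|\langle x_0,x\rangle|\ge c$ almost surely, for some $c>0$.*

The statement in [5] concerns observations with a density. Adding a small independent uniform variable to each $w_i$ reduces our version to it.

**PhaseLift** (Candès and Li [10, Theorem 1.3]). *There are absolute constants $c_0,C_0,c>0$ with the following property. For $N\ge c_0n$ independent standard Gaussian vectors $a_i$, with probability $1-O(e^{-cN})$, every solution of*

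$$\text{minimize }\ \sum_{i=1}^N|a_i^{\mathrm T}Xa_i-s_i|\quad\text{subject to }\ X\succeq0 \tag{3}$$

*obeys $\|\hat X-xx^{\mathrm T}\|_F\le \frac{C_0}{N}\sum_i|s_i-\langle a_i,x\rangle^2|$, for all $x$ and $s$.*

The main difficulty is the converse to the spectral method. We use the second moment approach of [5, 11], conditioned on the history, and decouple the vectors by charging a price per unit of dose, as in the theory of bandits [12]. In general, the second moment bound does not meet the spectral threshold [5]. Here we have to show that it does after optimizing over all exposure rules.

## 3 The dose threshold for weak recovery

A vector is in *state* $(k,t)$ if it has received dose $t$ and produced $k$ counts. We abbreviate

$$\nu=2k+1,\qquad u=\frac1{1+2t},\qquad v=\nu u,\qquad\varphi=4\nu u^3.$$

The variables $g_i=\langle a_i,x\rangle$ are independent standard Gaussians for every $x$, so $\mathcal H$ is independent of $x$. The likelihood of $\mathcal H$ factorizes over $i$. Given $\mathcal H$, the $g_i$ therefore remain independent. In state $(k,t)$, the density of $g_i$ relative to $\mathcal N(0,1)$ is

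$$\ell_{k,t}(g)=\frac{g^{2k}e^{-tg^2}}{(2k-1)!!\,u^{\nu/2}}.$$

Thus $g^2/u$ is chi-squared with $\nu$ degrees of freedom, and $g^2$ has mean $v$ and variance $2vu$.

Under continuous exposure, the state of one vector is a Markov process with generator

$$\mathcal Lf(k,t)=\partial_tf(k,t)+v\,\big(f(k+1,t)-f(k,t)\big).$$

The dose $\tau$ of a single-vector rule is a bounded, possibly randomized, stopping time of this process. Direct calculation gives $\mathcal Lv=0$ and $\mathcal L(v^2)=-\mathcal L(2vu)=\varphi$. By Dynkin's formula,

$$\operatorname{Var}\big(\mathbb E[g^2\mid\mathcal H]\big)=\mathbb E\int_0^\tau\varphi\,dt=2-\mathbb E[2g^2u_\tau]=\mathbb E\Big[\frac{4\tau g^2}{1+2\tau}\Big]. \tag{4}$$

We begin with the properties of $\Gamma$ that follow from this identity.

**Lemma 1.** *The function $\Gamma$ is concave, $\Gamma(0)=0$, and its right derivative satisfies $\Gamma'(\alpha)\ge(2-\Gamma(\alpha))^2$. Moreover, $24/5\le\Lambda\le16/3$.*

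*Proof.* Concavity follows by choosing between two rules at random. Prolonging a rule by a dose $h$ replaces $2u_\tau$ by $f(2u_\tau)$, where $f(s)=s/(1+hs)$ is increasing and concave. Jensen's inequality with the probability weight $g^2$ gives $2-\Gamma(\alpha+h)\le f(2-\Gamma(\alpha))$. Letting $h\to0$ proves the derivative bound.

Consider the rule that applies a dose $h$ and adds a dose $1/4$ if it sees a count. As $h\to0$, its expected dose is $5h/4+o(h)$. Since $\mathbb E[g^2\mathbf 1_{y\ge1}]=3h+o(h)$, the last expression in (4) equals $4h+\frac23\cdot3h+o(h)$. Hence $\Lambda\ge24/5$.

For the upper bound, let $\lambda=16/3$ and let $\zeta$ be the time of the first count. Before $\zeta$, we have $\varphi\le4$ and $v\le1$. In particular, $\mathbb P(\zeta\le\tau)\le\mathbb E[\tau\wedge\zeta]$. On $\{\zeta\le\tau\}$,

$$\lambda(\tau-\zeta)\ge\tfrac\lambda2u_\zeta^3\big(u_\tau^{-1}-u_\zeta^{-1}\big),\qquad 2g^2u_\tau+\tfrac\lambda2u_\zeta^3u_\tau^{-1}\ge2|g|\sqrt{\lambda u_\zeta^3}.$$

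Let $\mathbb E_\zeta$ denote expectation given the past at time $\zeta$. Then $\mathbb E_\zeta|g|=\sqrt{8u_\zeta/\pi}$, and so

$$\mathbb E_\zeta\int_\zeta^\tau(\varphi-\lambda)\,dt=6u_\zeta^2-\mathbb E_\zeta\big[2g^2u_\tau+\lambda(\tau-\zeta)\big]\le u_\zeta^2\Big(6+\frac\lambda2-2\sqrt{8\lambda/\pi}\Big)\le\frac43.$$

It follows that $\mathbb E\int_0^\tau(\varphi-\lambda)\,dt\le(4-\lambda+\frac43)\,\mathbb E[\tau\wedge\zeta]=0$. ∎

Next, we consider the contribution of one vector to the second moment. For standard Gaussians $g,g'$ with correlation $\rho$, put

$$\Xi_\rho(k,t)=\log\mathbb E\big[\ell_{k,t}(g)\ell_{k,t}(g')\big],\qquad\psi(\rho)=-\tfrac12\log(1-\rho^2).$$

Expanding the even function $\ell_{k,t}$ in Hermite polynomials shows that $\Xi_\rho$ is nonnegative, even in $\rho$, and nondecreasing in $|\rho|$. The next lemma compares its growth with the integrand in (4), for all correlations at once.

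**Lemma 2.** *For $0<\rho<1$ and every state,*

$$\mathcal L\Xi_\rho\le\psi(\rho)\max\{\varphi,1\},\qquad\Xi_\rho\le\psi(\rho)+v,\qquad\Xi_1\le2ku+t.$$

*Proof.* Let $\tilde{\mathbb E}$ denote expectation after reweighting the law of $(g,g')$ by $\ell_{k,t}(g)\ell_{k,t}(g')$ and normalizing. Set $w=\tilde{\mathbb E}[g^2]/v$ and $R=\tilde{\mathbb E}[g^2g'^2]/(\tilde{\mathbb E}[g^2])^2$. From $\partial_t\ell_{k,t}=(v-g^2)\ell_{k,t}$ and $\ell_{k+1,t}=g^2\ell_{k,t}/v$, we obtain

$$\mathcal L\Xi_\rho=2v(1-w+\log w)+v\log R\le v\log R. \tag{5}$$

We first express $R$ through a power series. Let

$$\sigma=\frac{\rho^2}{1-\rho^2},\qquad B=\frac1u+\sigma,\qquad r=\frac{u\sqrt{\sigma(1+\sigma)}}{1+\sigma u}\le\rho.$$

The reweighted density is proportional to $(gg')^{2k}\exp\big(-\frac B2(g^2+g'^2)+rBgg'\big)$. Expand the factor $\exp(rBgg')$. This shows that $Bg^2$ and $Bg'^2$ are independent chi-squared variables with $\nu+2j$ degrees of freedom, given a random index $j$ with probabilities $c_jr^{2j}/F(r)$. Here

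$$F(r)=\sum_{j\ge0}c_jr^{2j},\qquad c_0=1,\qquad(2j+1)(2j+2)\,c_{j+1}=(\nu+2j)^2c_j.$$

Put $H=\nu F+rF'$ and $\omega=F'/H$. The mean of $\nu+2j$ is $H/F=\nu/(1-r\omega)$, and its variance is $r(H/F)'$. Therefore $R-1=\frac r\nu(r\omega)'$.

By the recursion, $\omega/r$ is the average of the nonincreasing sequence $(\nu+2j)/(2j+1)$ with weights proportional to $(\nu+2j)c_jr^{2j}$. These weights shift to larger $j$ as $r$ grows, so $\omega/r$ is nonincreasing. Consequently,

$$R-1\le 2r\omega/\nu. \tag{6}$$

Let $\kappa=0$ if $\nu=1$, and $\kappa=2\nu^2/3$ if $\nu\ge3$. We claim that

$$\omega\le\nu r/q,\qquad\text{where } q=\sqrt{1+\kappa r^2}. \tag{7}$$

For $\nu=1$, we have $\omega=r$. In general, the recursion says that $F''=\nu H+rH'$. Together with $H'=(\nu+1)F'+rF''$, this yields

$$(1-r^2)\,\omega'=\nu+r\omega-(\nu+1)\omega^2,\qquad\omega(0)=0.$$

For $\nu\ge3$, write $s=\nu^2r^2/3$, so that $q=\sqrt{1+2s}$. The function $\nu r/q$ has derivative $\nu/q^3$. It is a supersolution of the differential equation on $[0,1)$ precisely when

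$$(1-r^2)/q\ge1-s-r^2(\nu-q).$$

This holds because $1/q\ge1-s$ and $\nu-q\ge\nu-1-s\ge1-s$. The comparison principle proves (7).

Combining (5), (6), (7) and the inequality $\log(1+\eta)\le\eta/\sqrt{1+\eta}$, we arrive at

$$\mathcal L\Xi_\rho\le h(u):=\frac{2\nu u\,r^2}{\sqrt{1+(\kappa+2)r^2}}=\frac\varphi2\cdot\frac{\sigma(1+\sigma)}{\sqrt P}, \tag{8}$$

where $P=(1+\sigma u)^4+(\kappa+2)u^2\sigma(1+\sigma)(1+\sigma u)^2$.

Let $u_*=(4\kappa+8)^{-1/4}$. If $u\ge u_*$, then $(\kappa+2)u^2\ge1/(4u^2)$, and hence

$$\begin{aligned}P&\ge1+\Big(4u+\frac1{4u^2}\Big)\sigma+\Big(6u^2+\frac1{2u}+\frac1{4u^2}\Big)\sigma^2+\Big(4u^3+\frac1{2u}+\frac14\Big)\sigma^3+\frac{\sigma^4}4\\&\ge1+3\sigma+\frac{13}4\sigma^2+\frac32\sigma^3+\frac{\sigma^4}4=(1+\sigma)^2\Big(1+\frac\sigma2\Big)^2.\end{aligned}$$

Indeed, the coefficients of $\sigma$ and $\sigma^2$ are convex in $u$, with minima $3$ and $7/2$ at $u=1/2$. The coefficient of $\sigma^3$ is at least $\sqrt6-3/4$, because $4u^3\ge3u-1$. Since $\sigma/(1+\sigma/2)\le\log(1+\sigma)=2\psi(\rho)$, we conclude that $h(u)\le\varphi\,\psi(\rho)$ for $u\ge u_*$.

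For fixed $\nu$ and $\sigma$, the function $h$ is increasing. If $u<u_*$, it follows that $h(u)\le4\nu u_*^3\psi(\rho)\le\psi(\rho)$. The last step amounts to $(4\nu)^4\le(4\kappa+8)^3$. This is checked directly for $\nu=1,3$, and follows from $256\nu^4\le(8\nu^2/3)^3$ for $\nu\ge5$. The first assertion is proved.

The expansion above also gives $\Xi_\rho=\psi(\rho)-\nu\log(1+\sigma u)+\log F(r)$. Using $gg'\le(g^2+g'^2)/2$ in the exponent shows that $F(r)\le(1-r)^{-\nu}$. Since $(1+\sigma u)(1-r)\ge1-u/2\ge e^{-u}$, the second assertion follows. Finally,

$$e^{\Xi_1}=\frac{(4k-1)!!}{((2k-1)!!)^2}\cdot\frac{(1+2t)^{2k+1}}{(1+4t)^{2k+1/2}}\le\Big(\frac{2+4t}{1+4t}\Big)^{2k}\sqrt{1+2t}\le e^{2ku+t}.\qquad∎$$

The bound in Lemma 2 exceeds $\psi(\rho)\varphi$ only in states with $\varphi<1$. We now show that a rule gains nothing by continuing from such a state if each unit of dose costs at least $2$. Define

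$$V(\lambda)=\sup_{\alpha\ge0}\big(\Gamma(\alpha)-\lambda\alpha\big).$$

**Lemma 3.** *For $\lambda\ge2$ and $0<\rho<1$, every single-vector rule satisfies*

$$\mathbb E\Big[\frac{\Xi_\rho(k_\tau,\tau)}{\psi(\rho)}-\lambda\tau\Big]\le V(\lambda).$$

*Proof.* Let $\zeta$ be the first time at which $\varphi\le1$. Since $\varphi$ only jumps upward, its finite values lie in the discrete set of solutions of $(1+2t)^3=4(2k+1)$, $k\ge0$. Interrupting exposures at these times shows that $\tau\wedge\zeta$ is again the dose of a single-vector rule. By Dynkin's formula and Lemma 2, the expectation in question is at most

$$\mathbb E\int_0^{\tau\wedge\zeta}(\varphi-\lambda)\,dt+\mathbb E\int_{\tau\wedge\zeta}^\tau\big(\max\{\varphi,1\}-\lambda\big)\,dt.$$

The first term is at most $V(\lambda)$ by (4). For $t\ge\zeta$, set $U=2(\nu-\nu_\zeta)u^2$. Then $4\nu_\zeta u^3\le1$, and

$$\mathcal LU=4\nu_\zeta u^3-4(\nu-\nu_\zeta)u^3,\qquad\max\{\varphi,1\}\le1+4(\nu-\nu_\zeta)u^3\le2-\mathcal LU.$$

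As $U\ge0$ and $U_\zeta=0$, Dynkin's formula shows that the second term is nonpositive. ∎

The following lemma passes to $m$ vectors, among which the rule may switch arbitrarily.

**Lemma 4.** *Fix $\lambda\ge2$, $0<\rho<1$ and $\eta>0$, and let $D=O(n)$. Uniformly over $m$ and over all exposure rules, the final states satisfy*

$$\sum_{i=1}^m\Xi_\rho(k_i,t_i)\le\psi(\rho)\big(mV(\lambda)+\lambda D+\eta n\big)$$

*with probability $1-o(1)$.*

*Proof.* Consider single-vector rules started in state $(k,t)$, with reward equal to the final value of $\Xi_\rho/\psi(\rho)$ minus $\lambda$ times the additional dose. Let $G(k,t)$ be the supremum of the expected reward. It is measurable, being a supremum of continuous functions of $t$. Lemmas 2 and 3 and the martingale property of $v$ give

$$0\le\Xi_\rho/\psi(\rho)\le G\le1+v/\psi(\rho),\qquad G(0,0)\le V(\lambda).$$

Following one exposure by a nearly optimal continuation shows that

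$$\mathbb E\,G(k+y,t+\alpha)\le G(k,t)+\lambda\alpha.$$

To keep the budget finite here, one continues only when $y\le K$ and lets $K\to\infty$.

By splitting exposures, we may assume that all $\alpha_j\le1$. Then

$$|G(k+y,t+\alpha)-G(k,t+\alpha)|\le C_\rho(1+v)\,y,\qquad\mathbb E y^2\le\alpha(v+3v^2).$$

At step $j$, the increment of $\sum_iG(k_i,t_i)$ thus has conditional mean at most $\lambda\alpha_j$ and conditional variance at most $C_\rho'\alpha_j(1+v_{i_j})^4$. Stop when some $v_i$ first exceeds $n^{1/8}$. The martingale part of the stopped sum has variance $O(D\sqrt n)=o(n^2)$. By Chebyshev's inequality, it is at most $\eta n$ with probability $1-o(1)$.

It remains to show that this stop is unlikely. Let $S=\sum_ig_i^{18}\mathbf 1_{k_i\ge1}$, with $k_i$ the final counts. An exposure of a vector that has no count yet contributes at most $\alpha_j\mathbb Eg^{20}$ to $S$ in conditional expectation. Hence $\mathbb ES=O(n)$. If $v_i>n^{1/8}$ at some step, then vector $i$ has a count, and the conditional expectation of $S$ is at least $v_i^9>n^{9/8}$. By Doob's inequality, this has probability $O(n^{-1/8})$. ∎

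For $z$ uniform on the sphere, $1-\langle x,z\rangle^2$ has the $\mathrm{Beta}(\frac{n-1}2,\frac12)$ law. This gives the standard estimate

$$\mathbb P\big(1-\langle x,z\rangle^2\le s^2\big)\le s^{n-1},\qquad s>0. \tag{9}$$

We can now identify the threshold.

**Theorem 5.** *Let $n\to\infty$ with $m/n\to\delta\in[2,\infty]$ and $D/n\to d\in(0,\infty)$. Put*

$$\theta=\begin{cases}\delta\,\Gamma(d/\delta),&\delta<\infty,\\ \Lambda d,&\delta=\infty.\end{cases}$$

*(i) If $\theta<1$, then $\mathbb E\langle\hat x,x\rangle^2\to0$ for all exposure rules as in Section 2 and all estimators, in both models (P) and (B).*

*(ii) If $\theta>1$, then in both models there is an exposure rule for which the leading eigenvector of a matrix of the form (2) achieves weak recovery. The rule treats the vectors independently.*

*Proof.* (i) It suffices to treat (P). If $\delta=\infty$, take $\lambda=\Lambda$, so that $V(\lambda)=0$. Otherwise, take $\lambda=\Gamma'(d/\delta)$. Then $V(\lambda)=\Gamma(d/\delta)-\lambda d/\delta$ by concavity, and $\lambda\ge9/4$ by Lemma 1, because $\Gamma(d/\delta)<1/2$. In both cases, $\lambda\ge2$ and $(mV(\lambda)+\lambda D)/n\to\theta$.

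Fix $\gamma\in(\theta,1)$ and $\eta,\rho_0\in(0,1)$. Define $\rho_l\in(0,1)$ by $\psi(\rho_l)=\gamma^{-l/2}\psi(\rho_0)$, and choose $L$ with $\psi(\rho_L)>4d/\eta$. Lemma 2 gives $\Xi_1\le v-1+3t$. Since $\mathbb Ev_i=1$, we have $\mathbb E\sum_i\Xi_1(k_i,t_i)\le3D$. By Markov's inequality and Lemma 4, with probability at least $1-\eta-o(1)$,

$$\sum_i\Xi_1(k_i,t_i)\le\frac{3D}\eta,\qquad\sum_i\Xi_{\rho_l}(k_i,t_i)\le\gamma n\,\psi(\rho_l)\quad(1\le l\le L). \tag{10}$$

Condition on a history satisfying (10). Then $x$ is still uniform. Given $x$, the matrix $A$ has density $p_x(A)=\prod_i\ell_{k_i,t_i}(\langle a_i,x\rangle)$ relative to the standard Gaussian law $\mathbb P_0$. Let $Z=\int p_x\,dx$, where $dx$ is the uniform probability measure. Draw $z$ from the posterior $p_z\,dz/Z$, independently of $x$ given the data. The event $\{Z\le\eta\}$ has conditional probability $\mathbb E_0[Z\mathbf 1_{Z\le\eta}]\le\eta$. Therefore

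$$\mathbb P\big(|\langle x,z\rangle|\ge\rho_0\mid\mathcal H\big)\le\eta+\frac1\eta\iint_{|\langle x,z\rangle|\ge\rho_0}\mathbb E_0[p_xp_z]\,dx\,dz.$$

The integrand equals $\exp\sum_i\Xi_{\langle x,z\rangle}(k_i,t_i)$. Split the domain at the points $\rho_l$. By monotonicity, (9) and (10), the integral is at most

$$\sum_{l=0}^{L-1}e^{(\sqrt\gamma\,n-n+1)\psi(\rho_l)}+e^{3D/\eta-(n-1)\psi(\rho_L)}\longrightarrow0.$$

Since $\eta$ and $\rho_0$ were arbitrary, $\mathbb E\langle x,z\rangle^2\to0$. The claim follows from

$$\mathbb E\langle\hat x,x\rangle^2\le\mathbb E\big\|\mathbb E[xx^{\mathrm T}\mid A,\mathcal H]\big\|_F\le\big(\mathbb E\langle x,z\rangle^2\big)^{1/2}.$$

(ii) It suffices to treat (B). By concavity, $\Gamma(\alpha)/\alpha\to\Lambda$ as $\alpha\to0$. We may thus discard vectors and assume $\delta<\infty$. Choose a single-vector rule with $\mathbb E\tau<d/\delta$ and $\delta\,\mathbb E(v_\tau-1)^2>1$. Approximating $v_\tau-1$ in $L^2$, we find a function $w$ of the final state, taking finitely many values, such that

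$$\delta\,\mathbb E\big[2w(g^2-1)-w^2\big]>1. \tag{11}$$

To run this rule in model (B), split each exposure into pieces of dose at most $h$ and treat the bits as counts. Under the natural coupling, the two runs agree unless some piece contains at least two particles. This has probability at most $h\|\tau\|_\infty\mathbb Eg^4$. For small $h$, inequality (11) therefore persists, and it implies $\delta\operatorname{Var}(\mathbb E[g^2\mid w])>1$.

Apply this rule to each vector independently, aborting before the budget $D$ would be exceeded. By the law of large numbers, the probability of aborting tends to zero. The result of Mondelli and Montanari completes the proof. ∎

**Remark 6.** If the doses $t_i$ are fixed in advance, then weak recovery is impossible for $d<1/4$, for any $m$. Indeed, (8) gives $\mathcal L\Xi_\rho\le4v\psi(\rho)$. The variables $\Xi_\rho(k_i,t_i)$ are then independent with means at most $4\psi(\rho)t_i$. Their second moments are $O(t_i)$ by the last two bounds of Lemma 2. Chebyshev's inequality thus replaces Lemma 4 in the proof of (i). Conversely, a constant $\tau$ in (4) and in the proof of (ii) shows that $d>1/4$ suffices when $\delta=\infty$.

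For $\delta=\infty$, feedback therefore moves the critical dose from $n/4$ to $n/\Lambda\in[3n/16,\,5n/24]$. The two-step rule of Lemma 1, which exposes again those vectors that have produced a count, already reaches $5n/24$ in the limit.

## 4 Recovery guarantees for binary readouts

We turn to accurate recovery in model (B) from at most $M$ exposures. Here it pays to return to the vectors that have produced *no* count. Weak pixels also underlie the null vector method of Chen, Fannjiang and Liu [13]. We use feedback to measure their intensities, and prove that this is optimal. Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

The lower bound uses the following variant of Fano's inequality.

**Lemma 7.** *Let $n\ge2$, $0<\epsilon\le1$ and $\gamma_x=\mathcal N(x,\frac{\epsilon^2}nI_n)$. Let the data have law $P_x$, with $x$ uniform on the sphere. Suppose there are probability measures $\mu_x$ on $\mathbb R^n$ and data laws $Q_z$, $z\in\mathbb R^n$, such that*

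$$\mathbb E_x\Big[\operatorname{KL}(\mu_x\|\gamma_x)+\int\operatorname{KL}(P_x\|Q_z)\,\mu_x(dz)\Big]\le Kn.$$

*Then every estimator satisfies $\mathbb P(\operatorname{dist}(\hat x,x)\le c_K\epsilon)\le1/20$, where $c_K>0$ depends only on $K$.*

*Proof.* Given $x$, let $z\sim\mu_x$ be independent of the data under $\mathbb P$. Under $\mathbb Q$, draw $z\sim\gamma_x$ and then draw the data from $Q_z$. The hypothesis says that $\operatorname{KL}(\mathbb P\|\mathbb Q)\le Kn$.

Let $E=\{\operatorname{dist}(\hat x,x)\le c_K\epsilon\}$. Bound the density of $\gamma_x$ at $z$ by its supremum over unit vectors $x$, and integrate over $x$ first. By (9),

$$\mathbb Q(E)\le(c_K\epsilon)^{n-1}\,|\mathbb S^{n-1}|\Big(\frac n{2\pi\epsilon^2}\Big)^{n/2}\int_0^\infty s^{n-1}e^{-n(s-1)^2/(2\epsilon^2)}\,ds\le(Cc_K)^{n-1},$$

where we used $s\le e^{s-1}$ and $|\mathbb S^{n-1}|\le(C/n)^{n/2}$. Data processing gives $\mathbb P(E)\le(Kn+\log2)/\log(1/\mathbb Q(E))$. This is at most $1/20$ for small $c_K$. ∎

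This lemma and an explicit two-stage rule determine the error in terms of all three resources.

**Theorem 8.** *There are absolute constants $C,c>0$ such that the following holds. Let $n\ge C$, $D\ge Cn$ and $Cn\le m\le\min\{M,e^n\}$, and put*

$$\varepsilon_*=\sqrt{\frac nD}+\frac nm\sqrt{\frac nM}.$$

*Consider rules for model (B) with total dose at most $D$ and at most $M$ exposures.*

*(i) For every such rule and every estimator, $\operatorname{dist}(\hat x,x)\ge c\varepsilon_*$ with probability at least $0.9$. This holds even if the rule may inspect $A$.*

*(ii) There is such a rule, which does not inspect $A$, and an estimator $x_0$ computed from (3), such that for every $x\in\mathbb S^{n-1}$ we have $\operatorname{dist}(x_0,x)\le C\varepsilon_*$ with probability at least $0.9$.*

*Proof.* (i) With probability at least $1-me^{-9n/2}\ge0.95$, all vectors satisfy $\|a_i\|_2\le4\sqrt n$. Fix such a matrix $A$ and the seed, and let $P_x$ be the law of the outcomes. It suffices to verify the hypothesis of Lemma 7 for each summand of $\varepsilon_*$.

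First, let $\epsilon=\frac nm\sqrt{n/M}$ and $Q_z=P_z$, where (B) is extended to all $z\in\mathbb R^n$. Let $\mu_x$ be $\gamma_x$ conditioned on

$$\Omega_x=\big\{z:\ |\langle a_i,z-x\rangle|\le\sqrt{n/M}\,|\langle a_i,x\rangle|\ \text{ for all }i\big\}.$$

An outcome of (B) indicates whether an exponential variable with rate $\langle a_i,x\rangle^2$ is at most $\alpha$. By data processing, one exposure has divergence at most $s-1-\log s$, where $s=\langle a_i,z\rangle^2/\langle a_i,x\rangle^2$. For $z\in\Omega_x$, this is at most $Cn/M$, whichever vector and dose are chosen. The chain rule gives $\operatorname{KL}(P_x\|P_z)\le Cn$.

Šidák's inequality [14] states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Set $f(s)=-\log\mathbb P(|g|\le|s|)$ and $\xi_i=\sqrt n\langle a_i,x\rangle/\|a_i\|_2$. Then

$$\operatorname{KL}(\mu_x\|\gamma_x)=-\log\gamma_x(\Omega_x)\le\sum_{i=1}^mf(m\xi_i/n).$$

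The function $f$ is integrable over $\mathbb R$, and the density of each $\xi_i$ is bounded by an absolute constant. Each term therefore has expectation at most $Cn/m$, as required.

Second, let $\epsilon=\sqrt{n/D}$ and $\mu_x=\gamma_x$. Let $Q_z$ be the law of the outcomes when the intensities are $\langle a_i,z\rangle^2+\epsilon^2$. Write $h_i=\langle a_i,x-z\rangle$. The divergence between Poisson laws with means $\lambda,\lambda'$ is at most $(\lambda-\lambda')^2/\lambda'$. By data processing and the Cauchy–Schwarz inequality, an exposure of vector $i$ thus contributes at most

$$\alpha\,\frac{\big(2h_i\langle a_i,z\rangle+h_i^2-\epsilon^2\big)^2}{\langle a_i,z\rangle^2+\epsilon^2}\le\alpha\,\frac{(h_i^2+\epsilon^2)^2}{\epsilon^2}.$$

In the chain rule, the doses are averaged under $P_x$, which does not depend on $z$. Under $\gamma_x$, each $h_i$ is a centered Gaussian with variance at most $16\epsilon^2$. Hence $\int\operatorname{KL}(P_x\|Q_z)\,\gamma_x(dz)\le CD\epsilon^2=Cn$.

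(ii) Let $N=\lceil c_0n\rceil$. For a small absolute constant $c_1$, put $T=\lfloor c_1\min\{M,D\}/n\rfloor$. Let $b=4^L$ be the largest power of $4$ with

$$b\le\min\big\{(c_1m/n)^2,\ c_1D/(nT)\big\}.$$

If the constant in the hypotheses is large enough, then $L\ge0$ and $T$ exceeds any prescribed absolute constant. Moreover, $(bT)^{-1/2}\le C\varepsilon_*$.

In the first stage, we take $m'=2N\sqrt b$ vectors, which is at most $m/400$ for small $c_1$. We expose each with the doses $\frac32\cdot4^{l-1}$, $l=1,\dots,L$, and abandon it at its first count. After $l$ exposures we have $1+2t=4^l$, so a vector survives them with probability $2^{-l}$. In expectation, this stage uses at most $2m'$ exposures and dose at most $3Nb$. It leaves at least $N$ survivors with probability at least $1-2/N$.

In the second stage, we expose each of the first $N$ survivors $T$ times with dose $b/8$. By Markov's inequality, with probability at least $0.98$, the two stages together use at most $200m'+NT\le M$ exposures and dose at most $301NTb\le D$. The rule aborts if a budget would be exceeded. It remains to analyze the rule without this cap.

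Label the selected survivors $1,\dots,N$. Survival multiplies the Gaussian density by $\exp(-\frac{b-1}2\langle a_i,x\rangle^2)$. With $\Pi=I_n-xx^{\mathrm T}$, we can therefore write

$$a_i=B\tilde a_i,\qquad B=b^{-1/2}xx^{\mathrm T}+\Pi,$$

where the $\tilde a_i$ are independent standard Gaussian vectors.

In the second stage, the number $Z_i$ of exposures without a count is binomial with parameters $T$ and $p_i=\exp(-\langle\tilde a_i,x\rangle^2/8)$. Set $\hat p_i=(Z_i+1)/(T+1)$ and $s_i=-8\log\hat p_i$. Given $p_i$, we have $\mathbb E[p_i/\hat p_i]\le1$ and $\mathbb E[\hat p_i/p_i]\le1+1/(Tp_i)$. The inequality $\log^2q\le q+q^{-1}-2$ then gives

$$\mathbb E\big(s_i-\langle\tilde a_i,x\rangle^2\big)^2\le\frac{64}T\,\mathbb Ee^{g^2/8}\le\frac CT.$$

Let $\hat X$ solve (3) for the data $(a_i,s_i)$, and let $x_0$ be its leading unit eigenvector. The map $X\mapsto BXB$ is a bijection of the semidefinite cone, so $B\hat XB$ solves (3) for the data $(\tilde a_i,s_i)$. The estimator does not need to know $B$. By the result of Candès and Li and Markov's inequality, with probability at least $0.95$,

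$$B\hat XB=xx^{\mathrm T}+E,\qquad\|E\|\le C/\sqrt T\le1/2.$$

Equivalently, $\hat X/b=xx^{\mathrm T}+WEW$ with $W=xx^{\mathrm T}+b^{-1/2}\Pi$. The leading eigenvalue of this matrix is at least $1/2$. Applying $\Pi$ to the eigenvector equation gives $\|\Pi x_0\|_2\le2b^{-1/2}\|E\|$. Hence

$$\operatorname{dist}(x_0,x)\le\sqrt2\,\|\Pi x_0\|_2\le C(bT)^{-1/2}\le C\varepsilon_*.$$

The failure probabilities add up to less than $0.1$. ∎

**Remark 9.** For a rule that does not inspect $A$, the condition $m\le M$ loses nothing, since the vectors can be labeled in order of first use. For $e^{-n}\le\varepsilon\le c$, Theorem 8 thus shows that error $\varepsilon$ is attained with

$$M\asymp n\,\varepsilon^{-2/3}\qquad\text{and}\qquad D\asymp n\,\varepsilon^{-2}$$

simultaneously, and that neither order can be reduced. At $\alpha=1$, the guarantee of [2] requires order $n\log(n)\,\varepsilon^{-4}$ of both resources.

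The exponent $2/3$ requires feedback, by the cell counting argument familiar from one-bit sensing [15, 6]. Suppose that the exposures are fixed in advance, with $n\le M\le e^n$. Write the outcomes as $\mathbf 1\{\alpha_j\langle a_{i_j},x\rangle^2\ge E_j\}$ with independent standard exponential variables $E_j$. Given $A$ and the $E_j$, they are constant on each of the at most $(2eM/n)^n$ cells cut out by $2M$ hyperplanes. By (9), error $\varepsilon$ is reached with probability at most $(2eM/n)^n\varepsilon^{n-1}$. This forces $M\gtrsim n/\varepsilon$.

For sign measurements, adaptively chosen thresholds make the error decay exponentially in the number of bits [16]. Changing the dose in (B) also moves a threshold, but only up to a random factor, and Theorem 8 shows that the decay remains polynomial.

Two cases of the threshold problem are left open. Our proof of Theorem 5(i) does not cover $m/n\to\delta<2$. It also does not cover rules that inspect $A$, for which the vectors need not be independent given the history and the object.

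## References

[1] J. J. P. Peters et al. Event-responsive scanning transmission electron microscopy. *Science* 385, 2024.

[2] S. Dirksen, F. Krahmer, P. Römer, and P. Salanevich. Spectral method for low-dose Poisson and Bernoulli phase retrieval. arXiv:2502.13263, 2025.

[3] G. Huang, S. Li, and D. Needell. Stable phase retrieval: Optimal rates in Poisson and heavy-tailed models. arXiv:2510.00551, version of November 2026.

[4] Y. M. Lu and G. Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Inf. Inference* 9, 2020.

[5] M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.* 19, 2019. arXiv:1708.05932.

[6] J. Chen and M. Yuan. One-bit phase retrieval: Optimal rates and efficient algorithms. arXiv:2405.04733, 2024.

[7] C. P. Shapiro and R. L. Wardrop. Dynkin's identity applied to Bayes sequential estimation of a Poisson process rate. *Ann. Statist.* 8, 1980.

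[8] S. C. Medin, J. Murray-Bruce, D. Castañón, and V. K. Goyal. Beyond binomial and negative binomial: Adaptation in Bernoulli parameter estimation. *IEEE Trans. Comput. Imaging* 5, 2019.

[9] J. C. Gittins. Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. Ser. B* 41, 1979.

[10] E. J. Candès and X. Li. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. *Found. Comput. Math.* 14, 2014. arXiv:1208.6247.

[11] J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64, 2018.

[12] P. Whittle. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* 25A, 1988.

[13] P. Chen, A. Fannjiang, and G.-R. Liu. Phase retrieval by linear algebra. *SIAM J. Matrix Anal. Appl.* 38, 2017.

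[14] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 1967.

[15] L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Trans. Inform. Theory* 59, 2013.

[16] R. G. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. *IEEE Trans. Inform. Theory* 63, 2017.
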